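\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hA}{\widehat{\mathcal A}_n}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hf}{\widehat\phi}
\newcommand{\Imin}{I^*_{\min}}

\title{A short proof of change-point detection by the adaptive fused quantile method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorems of Ciuperca and Maciak on the adaptive fused quantile estimator in a linear model with change-points: the consistency of detection and the convergence rate of the parameter estimates. The estimator is compared with a copy of itself which is shrunk towards the true parameter on one phase of the model. This comparison and Hoeffding's inequality give all the statements together, with no case analysis of the positions of the estimated change-points. The argument also removes the factor due to the weights from the convergence rate, and it needs none of the additional tuning conditions of the adaptive method. We make explicit an identifiability condition on the errors which the original proof uses, and we show that it cannot be omitted.
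\end{abstract}

\section{Introduction}

In this paper we give a short proof of the main results of Ciuperca and Maciak \cite{CM} on the adaptive fused quantile estimator in a linear model with several change-points. These results are Theorems 4.1--4.4 of \cite{CM}. They say that the estimator does not underestimate the number of changes, that it places a jump near each change as long as its own number of jumps is bounded, and that it estimates the regression parameters at an explicit rate when this number is correct.

For least squares, theorems of this form were obtained by Harchaoui and L\'evy-Leduc \cite{HL} for a piecewise constant signal and by Qian and Su \cite{QS} for linear regression. The quantile loss is treated in \cite{CM0} for a piecewise constant signal, and in \cite{CM} for regression, with adaptive weights in the spirit of Zou \cite{Zou}. Lin and Poignard \cite{LP} recently obtained analogous theorems for covariance matrices. The proof in \cite{CM} follows the scheme of \cite{HL}: it lists the possible positions of the estimated change-points relative to the true ones, and excludes the wrong configurations one by one through the Karush--Kuhn--Tucker conditions.

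Our approach is closer to another line of work. Lin, Sharpnack, Rinaldo and Tibshirani \cite{LSRT} observed that a small estimation error forces a jump near each change-point. Zhang \cite{Z} bounded the error of the least squares fused LASSO, for scalar and vector signals, by studying one phase at a time. Zhang and Chatterjee \cite{ZC} did so for scalar signals and convex losses, including the quantile loss, by shifting the minimizer on an interval. Ghoshal and Chatterjee \cite{GC} found an exact pointwise description in the scalar quantile case. The results of \cite{Z,ZC,GC} concern unit weights and models without explanatory variables.

In the present work the shift is replaced by a radial shrinkage towards a ball around the true parameter. This map is $1$-Lipschitz, so inside an interval it increases no term of the penalty, whatever the weights are. Such maps are a classical way of proving maximum principles for total variation problems (see \cite{FMTW} for a principle of this kind). The penalty is paid only at the two ends of the interval, and we may put these where the weights are small. The resulting inequality bounds the number of indices at which the estimator is far from the truth, and this locates the change-points. With a smaller ball it gives the convergence rate. Applied to the preliminary estimator, it controls the adaptive weights. The only external result used in the proofs is Hoeffding's inequality.

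Section \ref{s2} describes the model and compares our assumptions with those of \cite{CM}. Section \ref{s3} states a theorem for arbitrary weights, and Section \ref{s4} deals with the adaptive method. The proofs are collected in the appendix.

\section{Model and assumptions}\label{s2}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $|A|$ for the cardinality of a set $A$. Intervals consist of integers: $[a,b)=\{a,\dots,b-1\}$, which is empty if $a\ge b$. A \emph{jump} of $\beta=(\beta_1,\dots,\beta_n)\in(\R^p)^n$ is an index $i\ge2$ with $\beta_i\ne\beta_{i-1}$, and its \emph{size} is $\|\beta_i-\beta_{i-1}\|$. We say that $X_n=\OP(a_n)$ \emph{on} an event $E_n$ if $X_n\ind_{E_n}=\OP(a_n)$. For two sets we put $\mathcal E(A\|A')=\sup_{a'\in A'}\inf_{a\in A}|a-a'|$. Constants never depend on $n$.

The model is
\[
Y_i=x_i^\top\beta_i^*+\varepsilon_i,\qquad i=1,\dots,n,
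\]
with deterministic $x_i\in\R^p$ and fixed $p$. The jumps of $\beta^*$ form the set $\mathcal A^*=\{t_1^*<\dots<t^*_{K^*}\}$. With $t_0^*=1$ and $t^*_{K^*+1}=n+1$, the \emph{phases} are the intervals
\[
I_k=[t^*_{k-1},t^*_k),\qquad k=1,\dots,K^*+1 .
\]
The value of $\beta^*$ on $I_k$ is denoted by $\phi_k^*$, and $\Imin=\min_k|I_k|$. The quantile level $\tau\in(0,1)$ is fixed, and $\rho_\tau(y)=y(\tau-\ind_{\{y<0\}})$.

\medskip
\noindent\textbf{Assumptions:}
\begin{itemize}
\item[\textbf{(A1)}] $\|x_i\|\le1$ for all $i$.
\item[\textbf{(A2)}] The errors are independent, with a fixed continuous distribution function $F$ whose only $\tau$-quantile is zero. That is, $F(0)=\tau$ and
\[
q(y)\equiv\min\{F(y)-\tau,\ \tau-F(-y)\}>0\qquad\text{for all }y>0 .
\]
\item[\textbf{(A3)}] There are constants $m_0>0$ and $\ell\ge0$ such that $\sum_{i\in J}(x_i^\top v)^2\ge m_0(|J|-\ell)$ for every interval $J\subseteq\{1,\dots,n\}$ and every unit vector $v$.
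\item[\textbf{(A4)}] $\Imin\ge n\delta_n$, where $n\delta_n/\log n\to\infty$.
\item[\textbf{(A5)}] There is a constant $\eta>0$ such that $\|\phi^*_{k+1}-\phi^*_k\|>3\eta$ for $k=1,\dots,K^*$.
\item[\textbf{(A6)}] The number $K^*\ge1$ is fixed.
\end{itemize}
For the convergence rate of the parameter estimates, and only there, we also use:
\begin{itemize}
\item[\textbf{(A2$'$)}] There is a constant $f_0>0$ such that $q(y)\ge f_0y$ for all sufficiently small $y>0$.
\end{itemize}

Assumptions (A1), (A3), (A5) and (A6) follow from their namesakes in \cite{CM}. The eigenvalue bound of \cite{CM} is printed even for intervals of length one, which forces $p=1$; the constant $\ell$ in (A3) makes room for every $p$. Assumption (A4) is taken from \cite{CM}. The last phase is missing from the printed definition of $\Imin$ there, but the proofs include it, as they must if $\phi^*_{K^*+1}$ is to be estimated.

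On the errors, \cite{CM} lists $F>0$, $F(0)=\tau$ and a bounded density $f$. Its proof of Theorem 4.1, on which the other theorems rely, also uses a positive lower bound for $f$ near zero, at the step where $\sum_i x_ix_i^\top f(b_{i,n})$ is bounded from below. Such a bound follows from the assumptions of the companion paper \cite{CM0}, and it implies (A2) and (A2$'$). Example \ref{ex} shows that the printed list alone is not sufficient. On the other hand, we do not need an intercept, a bounded density, an upper bound on the size of the changes, or Assumption (A8) of \cite{CM}.

\section{Change-point detection by the weighted quantile fused method}\label{s3}

Let $\lambda_n>0$, and let $\omega_2,\dots,\omega_n$ be positive weights, which may depend on the data in any way. Let $\hb$ be any measurable choice of a minimizer of
\begin{equation}\label{S}
S(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-x_i^\top\beta_i)+n\lambda_n\sum_{i=2}^n\omega_i\|\beta_i-\beta_{i-1}\| .
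\end{equation}
Its set of jumps is $\hA=\{\hat t_1<\hat t_2<\cdots\}$, and its successive values are $\hf_1,\hf_2,\dots$

The weights enter the analysis through one quantity. Put $\omega_1=\omega_{n+1}=0$ and
\[
W(t)=\min_{1\le s\le n+1}\big(|s-t|+n\lambda_n\omega_s\big),\qquad W_n=\max_{1\le k\le K^*}W(t_k^*).
\]
Thus $W(1)=W(n+1)=0$, and $W_n$ is small as soon as \emph{one} weight near each change-point is small.

\begin{theorem}\label{T1}
Let (A1)--(A6) hold, and let $W_n=\OP(w_n)$ for a deterministic positive sequence $w_n=o(n\delta_n)$.
\begin{itemize}
\item[(i)] On $\{|\hA|=K^*\}$, we have $\max_{1\le k\le K^*}|\hat t_k-t_k^*|=\OP(w_n+\log n)$.
\item[(ii)] On the same event, if (A2$'$) holds, then for $k=1,\dots,K^*+1$,
\[
\|\hf_k-\phi_k^*\|=\OP\bigg(\frac{w_n}{|I_k|}+\frac1{\sqrt{|I_k|}}\bigg).
\]
\item[(iii)] For any fixed $K$, on $\{K^*\le|\hA|\le K\}$ we have $\mathcal E(\hA\|\mathcal A^*)=\OP(w_n+\log n)$.
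\item[(iv)] $\PP[|\hA|<K^*]\to0$.
\end{itemize}
\end{theorem}

The \emph{quantile fused estimator} $\check\beta$ is a minimizer of \eqref{S} with $\omega_2=\dots=\omega_n=1$. In this case $W(t)\le n\lambda_n$ for every $t$. As in \cite{CM}, we assume:
\begin{itemize}
\item[\textbf{(A7)}] $n\lambda_n\to\infty$ and $\lambda_n/\delta_n\to0$.
\end{itemize}
Then Theorem \ref{T1} applies to $\check\beta$ with $w_n=n\lambda_n$. The location errors are $o_\PP(n\delta_n)$, and the parameter errors are $\OP(b_n)$, where
\[
b_n=\frac{n\lambda_n}{\Imin}+\frac1{\sqrt{\Imin}}\longrightarrow0 .
\]
These are the conclusions of Theorems 3.1--3.4 of \cite{CM}. The next example explains the role of (A2), and is not used in the proofs.

\begin{example}\label{ex}
Take $p=1$, $x_i=\tau=1/2$, $n\lambda_n=n^{2/3}$ and $n\delta_n=n^{3/4}$. Let the errors have a bounded density which vanishes exactly for $-2\le y\le0$, with $F(0)=1/2$. Let $x_i\beta_i^*$ change from $0$ to $1$ at $\lfloor n/2\rfloor$. Assumptions (A1)--(A8) of \cite{CM} hold as printed. They still hold if $1/2$ is added to the errors and subtracted from the regression function. The data are unchanged, so no estimator of $\phi_k^*$ is consistent in both models.

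Detection fails as well. The signs $\sigma_i$ of $Y_i+1/2$ are independent and symmetric. Let $\mu$ be a sample median, and choose numbers $|\psi_i|\le1$ with zero sum such that $\psi_i=\operatorname{sign}(Y_i-\mu)$ whenever $Y_i\ne\mu$. The differences $\psi_i-\sigma_i$ all have the same sign and add up to $-\sum_i\sigma_i$. Hence $\max_j|\sum_{i\le j}\psi_i|\le2\max_j|\sum_{i\le j}\sigma_i|=\OP(\sqrt n)$. For unit weights, convexity and summation by parts give, uniformly in $\beta$,
\[
S(\beta)-S(2\mu,\dots,2\mu)\ge\big(n^{2/3}-\OP(\sqrt n)\big)\sum_{i=2}^n|\beta_i-\beta_{i-1}| .
\]
So $\check\beta$ has no jump, with probability tending to one.
\end{example}

\section{Adaptive fused quantile method}\label{s4}

The \emph{adaptive fused quantile estimator} is a minimizer $\hb$ of \eqref{S} with the weights
\[
\omega_i=\big(\max(\|\breve\beta_i-\breve\beta_{i-1}\|_\infty,\,d_n)\big)^{-\gamma},\qquad i=2,\dots,n,
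\]
where $\gamma>0$ is fixed, $d_n>0$, and $\breve\beta$ is a preliminary estimator. In \cite{CM}, $\breve\beta$ is obtained from $\check\beta$ by merging each cluster of jumps within a bounded distance of one another into a single jump. It is assumed there that, with probability tending to one, at most $K_{\max}$ jumps remain. The merging therefore alters a bounded number of terms of $\check\beta$. We need only the following weaker property.
\begin{itemize}
\item[\textbf{(P)}] For some constant $K_{\max}$, the sequence $\breve\beta$ has at most $K_{\max}$ jumps with probability tending to one. Moreover, $D_n\equiv|\{i:\breve\beta_i\ne\check\beta_i\}|=\OP(n\lambda_n)$.
\end{itemize}

\begin{theorem}\label{T2}
Under (A1)--(A7) and (P), for any $\gamma>0$ and any positive sequence $(d_n)$, the adaptive weights satisfy $W_n=\OP(n\lambda_n)$. Consequently:
\begin{itemize}
\item[(i)] $\PP\big[|\hA|=K^*,\ \max_{1\le k\le K^*}|\hat t_k-t_k^*|>n\delta_n\big]\to0$.
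\item[(ii)] If (A2$'$) holds, then $\|\hf_k-\phi_k^*\|=\OP(b_n)$ on $\{|\hA|=K^*\}$, for $k=1,\dots,K^*+1$.
\item[(iii)] For any fixed $K$, $\PP\big[K^*\le|\hA|\le K,\ \mathcal E(\hA\|\mathcal A^*)>n\delta_n\big]\to0$.
\item[(iv)] $\PP[|\hA|<K^*]\to0$.
\end{itemize}
\end{theorem}

Parts (i)--(iv) give Theorems 4.1--4.4 of \cite{CM}, in this order. Hypotheses such as ``if $|\hA|=K^*$'' are expressed here by restriction to the corresponding event. This also gives the conditional statements whenever the probability of the event stays away from zero. The exact recovery statement in Corollary 4.1 of \cite{CM} is a separate claim, which we do not treat.

\begin{remark}
The rate in Theorem 4.2 of \cite{CM} is
\[
\frac{n\lambda_n\big(\max(d_n,b_n)\big)^{-\gamma}}{\Imin}+\frac1{\sqrt{\Imin}},
\]
under the conditions
\begin{equation}\label{CD}
d_n\to0,\qquad \lambda_n\big(\max(d_n,b_n)\big)^{-\gamma}=o(\delta_n).
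\end{equation}
Since $\max(d_n,b_n)\to0$, this rate is eventually at least $b_n$. Hence (ii) implies it, and gives the adaptive estimator the same bound as the unweighted one. We use neither \eqref{CD} nor the condition on the longest phase imposed in Theorem 4.4 of \cite{CM}.
\end{remark}

\begin{remark}
For any preliminary estimator, $W_n\le n\lambda_nd_n^{-\gamma}$. If $b_n=O(d_n)$ and \eqref{CD} holds, the conclusions of Theorems 4.1--4.4 of \cite{CM} therefore follow directly from Theorem \ref{T1}, without (P). Property (P) serves to improve the rate and to cover smaller $d_n$. For $d_n=o(b_n)$ the weights are not uniformly of order $\max(d_n,b_n)^{-\gamma}$, because $\omega_i=d_n^{-\gamma}$ wherever $\breve\beta$ does not jump.
\end{remark}

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas and their proofs}

Assumptions (A1)--(A6) are in force, and we discard the null event on which some $\varepsilon_i$ is zero. For $u\in\R^p\setminus\{0\}$ and $e=u/\|u\|$, let $g_i(u)$ be the left derivative of $y\mapsto\rho_\tau(\varepsilon_i-y\,x_i^\top e)$ at $y=\|u\|$. By (A1), $|g_i(u)|\le1$. The function of $y$ is piecewise linear, and its slope increases by $|x_i^\top e|$ when $y\,x_i^\top e$ passes $\varepsilon_i$. Therefore
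\begin{equation}\label{g}
g_i(u)=e^\top\xi_i+|x_i^\top e|\,\ind_{\{\varepsilon_i\text{ lies strictly between }0\text{ and }x_i^\top u\}},\qquad \xi_i=x_i(\ind_{\{\varepsilon_i<0\}}-\tau).
\end{equation}
This is the differentiated form of Knight's identity \cite{K}. For $r>0$ and an interval $I\subseteq I_k$, put
\[
G_r(I,\beta)=\sum_{i\in I:\ \|\beta_i-\phi_k^*\|>r}g_i(\beta_i-\phi_k^*).
\]
Since $|g_i|\le1$,
\begin{equation}\label{stab}
\text{changing one term of $\beta$ changes $G_r(I,\beta)$ by at most $2$.}
\end{equation}
The first lemma is deterministic, and it is the only place where minimality is used.

\begin{lemma}\label{L1}
For any weights, any $r>0$ and any nonempty interval $I=[a,b)\subseteq I_k$,
\[
G_r(I,\hb)\le W(a)+W(b).
\]
\end{lemma}

\begin{proof}
For $h>0$ and $y\ge0$ let $\varphi(y)=y-\min\{h,(y-r)_+\}$, and define $T(ye)=\varphi(y)e$ for unit vectors $e$. The map $T$ moves each point by at most $h$. It is $1$-Lipschitz, because $\varphi$ is $1$-Lipschitz, $0\le\varphi(y)\le y$, and
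\[
\|ye-y'e'\|^2=(y-y')^2+yy'\|e-e'\|^2 .
\]
Let $s$ and $t$ attain the minima defining $W(a)$ and $W(b)$. Put $\beta_i=\phi_k^*+T(\hb_i-\phi_k^*)$ for $i\in[s,t)$, and $\beta_i=\hb_i$ otherwise. In passing from $\hb$ to $\beta$, only the penalty terms with indices $s$ and $t$ can increase, and together they increase by at most $hn\lambda_n(\omega_s+\omega_t)$.

Let $h$ be small. For $i\in[s,t)\cap I$, the $i$-th loss term changes by $-hg_i(\hb_i-\phi_k^*)$ if $\|\hb_i-\phi_k^*\|>r$, and is unchanged otherwise. At most $|s-a|+|t-b|$ indices belong to just one of $[s,t)$ and $I$. Each of them contributes, in absolute value, either at most $h$ to the change in the loss or at most $1$ to $G_r(I,\hb)$. Hence
\[
0\le\frac{S(\beta)-S(\hb)}h\le-G_r(I,\hb)+|s-a|+|t-b|+n\lambda_n(\omega_s+\omega_t).\qedhere
\]
\end{proof}

The next lemma gives a bound in the opposite direction. We use Hoeffding's inequality \cite{H}: if $X$ is a sum of $m$ independent variables, each at most $1$ in absolute value, then $\PP[|X-\EE X|>z\sqrt m]\le2\exp(-z^2/2)$ for $z>0$. Put $\kappa=\sqrt{m_0/8}$.

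\begin{lemma}\label{L2}
For every nonempty interval $J$ and every $r>0$ there is a random variable $Z_{J,r}\ge0$ such that
\[
\sum_{i\in J}g_i(u)\ge4\kappa^3q(\kappa r)|J|-Z_{J,r}\sqrt{|J|}\qquad\text{for all }\|u\|>r,
\]
and $\PP[Z_{J,r}>z]\le C\exp(-z^2/C)$ for all $z>0$. The constant $C$ depends only on $p$, $m_0$ and $\ell$.
\end{lemma}

\begin{proof}
Fix a finite set $V$ of unit vectors such that every unit vector is within distance $\kappa$ of $V$. For $v\in V$ let $J_v=\{i\in J:|x_i^\top v|>2\kappa\}$. By (A3) and (A1),
\[
8\kappa^2(|J|-\ell)\le\sum_{i\in J}(x_i^\top v)^2\le4\kappa^2|J|+|J_v| .
\]
Let $N_v$ count the $i\in J_v$ for which $\varepsilon_i$ has the sign of $x_i^\top v$ and $|\varepsilon_i|\le\kappa r$. Then
\[
\EE N_v\ge q(\kappa r)|J_v|\ge4\kappa^2q(\kappa r)|J|-8\kappa^2\ell .
\]
Given $\|u\|>r$, choose $v\in V$ within distance $\kappa$ of $e=u/\|u\|$. For $i\in J_v$, the number $x_i^\top e$ has the sign of $x_i^\top v$, and $|x_i^\top e|>\kappa$. So the indicator in \eqref{g} equals one for every index counted by $N_v$, and
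\[
\sum_{i\in J}g_i(u)\ge\kappa N_v-\Big\|\sum_{i\in J}\xi_i\Big\| .
\]
The inequality of the lemma thus holds with
\[
Z_{J,r}\sqrt{|J|}=8\kappa^3\ell+\kappa\max_{v\in V}|N_v-\EE N_v|+\Big\|\sum_{i\in J}\xi_i\Big\| .
\]
As $\EE\xi_i=0$, the tail bound follows from Hoeffding's inequality, applied to the $|V|$ counts $N_v$ and the $p$ coordinates of $\sum_{i\in J}\xi_i$.
\end{proof}

Call an index $i$ \emph{bad} for $\beta$ if $\|\beta_i-\beta_i^*\|>\eta$, and \emph{good} otherwise. Let $B(I,\beta)$ be the number of bad indices in $I$. The constant $\alpha=4\kappa^3q(\kappa\eta)$ is positive by (A2).

\begin{lemma}\label{L3}
Fix $K$, and let $I$ be a deterministic interval contained in one phase, with $|I|\to\infty$. Then, uniformly over all $\beta$ with at most $K$ jumps,
\[
B(I,\beta)\le\frac2\alpha\,G_\eta(I,\beta)+\OP(\log|I|).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the maximum of $Z_{J,\eta}$ over the at most $|I|^2$ nonempty subintervals $J$ of $I$. A union bound gives $Z^2=\OP(\log|I|)$. The bad indices in $I$ split into at most $K+1$ intervals $J$ on which $\beta$ is constant. By Lemma \ref{L2}, each of these contributes to $G_\eta(I,\beta)$ at least
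\[
\alpha|J|-Z\sqrt{|J|}\ge\frac\alpha2|J|-\frac{Z^2}{2\alpha}.
\]
Summing over $J$ gives $B(I,\beta)\le2G_\eta(I,\beta)/\alpha+(K+1)Z^2/\alpha^2$.
\end{proof}

The last lemma is a counting version of the observation from \cite{LSRT} recalled in the introduction.

\begin{lemma}\label{L4}
Let $\beta$ have at most $K$ jumps. Suppose that $I^-=[a,t_k^*)\subseteq I_k$ and $I^+=[t_k^*,b)\subseteq I_{k+1}$ both contain a good index. Then $\beta$ has a jump $s$ of size greater than $\eta/K$ with
\[
|s-t_k^*|\le\max\{B(I^-,\beta),B(I^+,\beta)\},
\]
such that the good indices of $I^-$ are less than $s$ and those of $I^+$ are at least $s$.
\end{lemma}

\begin{proof}
Let $i$ be the last good index of $I^-$ and $j$ the first good index of $I^+$. Then $i+1\ge t_k^*-B(I^-,\beta)$ and $j\le t_k^*+B(I^+,\beta)$. By (A5), $\|\beta_j-\beta_i\|>\eta$. So one of the at most $K$ jumps in $\{i+1,\dots,j\}$ has size greater than $\eta/K$.
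\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Fix $K\ge K^*$ and work on the event $\{|\hA|\le K\}$. Lemma \ref{L1} gives
\begin{equation}\label{up}
G_r(I_k,\hb)\le2W_n\qquad\text{for all $r>0$ and }k=1,\dots,K^*+1 .
\end{equation}
By Lemma \ref{L3} and (A4),
\begin{equation}\label{B}
B_k\equiv B(I_k,\hb)=\OP(w_n+\log|I_k|)=o_\PP(|I_k|).
\end{equation}
After discarding an event whose probability tends to zero, we may thus assume that every phase contains a good index. Lemma \ref{L4}, with $I^-=I_k$ and $I^+=I_{k+1}$, provides jumps $s_1,\dots,s_{K^*}$ of $\hb$ such that
\[
|s_k-t_k^*|\le\max(B_k,B_{k+1})=\OP(w_n+\log n).
\]
Put $s_0=1$ and $s_{K^*+1}=n+1$. The good indices of $I_k$ lie in $[s_{k-1},s_k)$, so the $s_k$ are strictly increasing. This proves (iii) and (iv). If $|\hA|=K^*$, there are no other jumps. Then $\hat t_k=s_k$, which proves (i), and $\hb_i=\hf_k$ at every good index of $I_k$.

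For (ii), fix $M>0$ and put $a_n=w_n+\sqrt{|I_k|}$ and $r=Ma_n/|I_k|$. Then $r\to0$, so (A2$'$) gives $q(\kappa r)\ge f_0\kappa r$ for large $n$. Suppose that $|\hA|=K^*$ and $\|\hf_k-\phi_k^*\|>r$. On $I_k$, the sequence $\hb$ differs from the constant $\hf_k$ in at most $B_k$ terms. Lemma \ref{L2}, \eqref{stab} and \eqref{up} therefore yield
\[
4\kappa^4f_0Ma_n-Z_{I_k,r}\sqrt{|I_k|}\le\sum_{i\in I_k}g_i(\hf_k-\phi_k^*)\le G_r(I_k,\hb)+2B_k\le2W_n+2B_k .
\]
Hence
\[
4\kappa^4f_0M\le Z_{I_k,r}+2(W_n+B_k)/a_n .
\]
The last term does not depend on $M$, and it is $\OP(1)$ by \eqref{B}. The tail bound for $Z_{I_k,r}$ does not depend on $M$ or $n$. So the upper limit in $n$ of $\PP[|\hA|=K^*,\ \|\hf_k-\phi_k^*\|>Ma_n/|I_k|]$ tends to zero as $M\to\infty$, which is (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Let $m=\min\{\Imin,\lceil(n\lambda_n)^2\rceil\}$. By (A4) and (A7), $\log m=O(n\lambda_n)$ and $n\lambda_n=o(m)$. Fix $k\in\{1,\dots,K^*\}$, and put $I^-=[t_k^*-m,t_k^*)$ and $I^+=[t_k^*,t_k^*+m)$. By \eqref{stab} and Lemma \ref{L1} for unit weights,
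\[
G_\eta(I^\pm,\breve\beta)\le G_\eta(I^\pm,\check\beta)+2D_n\le2n\lambda_n+2D_n .
\]
Property (P) and Lemma \ref{L3} now give $B(I^\pm,\breve\beta)=\OP(n\lambda_n)=o_\PP(m)$. So, with probability tending to one, Lemma \ref{L4} provides a jump $s$ of $\breve\beta$ of size greater than $\eta/K_{\max}$, with $|s-t_k^*|=\OP(n\lambda_n)$. The adaptive weight at this jump satisfies $\omega_s\le(\sqrt p\,K_{\max}/\eta)^\gamma$. Therefore
\[
W(t_k^*)\le|s-t_k^*|+n\lambda_n\omega_s=\OP(n\lambda_n).
\]
Theorem \ref{T1} thus applies with $w_n=n\lambda_n$. It gives (i)--(iv), because $n\lambda_n+\log n=o(n\delta_n)$ and $|I_k|\ge\Imin$.
\end{proof}

\end{document}
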